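# Minimax Regret with Respect to the Empirical Bayes Envelope in Competitive Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker (P1) plays a finite stochastic game against an arbitrary opponent (P2). He compares his average reward with the *empirical Bayes envelope* (EBE), the best-response reward against P2's empirical stationary strategy. The EBE is known to be attainable when P2 alone controls the state transitions, and unattainable in general. We ask how close to it P1 can come, with rewards scaled to $[0,1]$. When P1 alone controls the transitions among $S\ge4$ states, the worst-case minimax regret is exactly $(\sqrt S-1)/(\sqrt S+1)$. For every $S$, the largest fraction of the EBE that is attainable in all such games is exactly $1/S$. Neither bound depends on the action sets or on mixing times. The optimal strategies rely on convex *majorants* of the EBE, in place of its lower convex hull. The value of the game must in general be given up, since in some two-state games every strategy that secures it has regret close to 1. When both players control the transitions, regret close to 1 may be unavoidable for all strategies, again with two states. We also compute the exact minimax regret of the original counterexample to attainability.

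**Keywords:** Bayes envelope, Stochastic games, Minimax regret, Single controller games, Approachability.

## 1 Introduction

Consider a player, P1, who collects rewards in a Markovian environment that is also influenced by an arbitrary opponent, P2. At any time, the record of play yields an estimate of P2's behavior, namely the relative frequencies of his actions at each state. One may solve the Markov decision process defined by this estimate, and compare its optimal reward with what P1 has earned. Mannor and Shimkin (2003) introduced this benchmark and named it the empirical Bayes envelope (EBE). With one state it is the envelope of Hannan (1957), which P1 can attain.

Mannor and Shimkin showed that the EBE remains attainable when P2 alone controls the transitions. They also gave a two-state game, controlled by P1, in which it is not. They therefore turned to its lower convex hull, the CBE, which is attainable and is at least the value of the game.

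Later work has mostly followed the same course, replacing an unattainable benchmark by a weaker one. Convex relaxations were used for games with variable stage duration (Mannor and Shimkin, 2008) and for constrained regret minimization (Mannor et al., 2009). Mannor et al. (2014) showed, for repeated games with vector payoffs, that such relaxations can be improved by a suitable choice of response function. In episodic Markov games, Liu et al. (2026) compete with the value of the game in which the opponent is confined to the mixed actions he has used. Vanishing regret is possible in online Markov decision processes (Even-Dar et al., 2009; Yu et al., 2009). There, however, the rewards of all states are set at each stage without regard to the current state, whereas P2 sees the current state and acts only in it.

We keep the original benchmark and ask *how much regret with respect to the EBE is unavoidable*. To our knowledge this quantity has not been studied. It is not evident that any nontrivial bound holds uniformly over transition laws, since the estimate at a rarely visited state can change completely while the average reward hardly moves.

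The answer depends on who controls the transitions. Take irreducible games with $S\ge4$ states and rewards in $[0,1]$. The worst-case minimax regret is $0$ if P2 is the controller, by the result quoted above. We prove that it is
$$\frac{\sqrt S-1}{\sqrt S+1}$$
if P1 is the controller, and $1$ if control is shared. For P1-controlled games with two or three states we do not obtain the exact constant, and show only that it lies between this expression and $1/3$.

The constant is one instance of a more general law. Suppose that P1 wishes to earn at least $u$ whenever the EBE is at least $\theta$. In the worst P1-controlled game this requires
$$\frac{u}{1-u}\le\frac1S\cdot\frac{\theta}{1-\theta},$$
and we show that equality can be achieved over a range of levels $\theta$. In that range, the price of controlling the state is a factor of $S$ in the odds. The main idea is to convexify the envelope from above. Each empirical mean is replaced by a convex overestimate, and a fixed point argument bounds the cost of doing so.

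Section 2 describes the model. Section 3 establishes the guarantees for P1-controlled games. Section 4 proves that they are tight, and solves the example of Mannor and Shimkin. Section 5 shows that no such guarantees are possible if P1 must secure the value, or if control is shared. Section 6 lists some open questions.

## 2 Model and Preliminaries

### 2.1 The Model

A game $\Gamma$ has a finite state set $\mathcal S$, finite action sets $\mathcal A$ and $\mathcal B$ for P1 and P2, a transition kernel $P(s'|s,a,b)$, and a reward $r(s,a,b)\in[0,1]$ for P1. The players know the game, move simultaneously, and observe all states and past actions. Throughout we impose the following condition.

**Assumption 1** *Some fixed state is reached with probability 1, from every initial state and under every pair of strategies.*

The assumption holds in *irreducible* games, where every pair of stationary strategies induces an irreducible chain. All our lower bounds use irreducible games.

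Let $\hat r_t$ be the average reward over the first $t$ stages. Let $y_t(s,b)$ be the fraction of these stages in which the state was $s$ and P2 played $b$. For $y\in\Delta(\mathcal S\times\mathcal B)$ write $y(s)=\sum_by(s,b)$. For stationary strategies $f$ of P1 and $g$ of P2, the limits of $\hat r_t$ and $y_t$ are denoted by $r(f,g)$ and $y_{f,g}$. The best-response reward is $r^{BR}(g)=\max_fr(f,g)$.

The (state-based) EBE is
$$r^+(y)=\inf_{g\in G^+(y)}r^{BR}(g),\qquad G^+(y)=\{g:\ y(s,b)=y(s)g(b|s)\ \text{ for all }s,b\}.$$
Once all states have been visited, $G^+(y_t)$ consists of P2's empirical strategy alone.

**Definition 2.1** *A function $h:\Delta(\mathcal S\times\mathcal B)\to\mathbb R$ is* attainable *if P1 has a strategy under which $\liminf_t(\hat r_t-h(y_t))\ge0$ almost surely, from every initial state and at a uniform rate over P2's strategies. The* minimax regret *of $\Gamma$ is*
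$$\rho(\Gamma)=\inf\{d\ge0:\ r^+-d\text{ is attainable}\}.$$

Clearly $\rho(\Gamma)\le1$. Our lower bounds make no use of the uniformity requirement.

### 2.2 Approachability and Occupation Measures

We use the following extension of the theorem of Blackwell (1956).

**Theorem 2.1** *(Shimkin and Shwartz, 1993; see also Mannor and Shimkin, 2003, Theorem 2.1.) Let $C\subseteq\mathbb R\times\mathbb R^{\mathcal S\times\mathcal B}$ be closed and convex. Suppose that for every stationary $g$ there is a stationary $f$ with $(r(f,g),y_{f,g})\in C$. Then P1 can make the distance from $(\hat r_t,y_t)$ to $C$ tend to zero almost surely, from every initial state and at a uniform rate over P2's strategies.*

Taking $C$ to be an epigraph, we see that a continuous convex $h$ is attainable provided that
$$\text{for every $g$ there is an $f$ with }\ r(f,g)\ge h(y_{f,g}).\tag{2.1}$$

A game is *P1-controlled* if $P(s'|s,a,b)=P(s'|s,a)$. In that case let
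$$\mathcal M=\Big\{\mu\in\Delta(\mathcal S\times\mathcal A):\ \mu(s')=\sum_{s,a}\mu(s,a)P(s'|s,a)\ \text{ for all }s'\Big\},$$
where $\mu(s)=\sum_a\mu(s,a)$. Under Assumption 1, this polytope is the set of limiting state-action frequencies of P1's stationary strategies (Puterman, 1994, Chapter 8). We may therefore write $\mu$ in place of $f$. With $r_g(s,a)=\sum_bg(b|s)r(s,a,b)$, we have
$$r(\mu,g)=\sum_{s,a}\mu(s,a)r_g(s,a),\qquad y_{\mu,g}(s,b)=\mu(s)g(b|s).$$

## 3 Games Controlled by P1

For $K>1$ define
$$\phi_K(\theta)=\frac{\theta}{\theta+K(1-\theta)},\qquad R(K)=\max_{0\le\theta\le1}\big(\theta-\phi_K(\theta)\big)=\frac{\sqrt K-1}{\sqrt K+1}.$$
The function $\phi_K$ divides the odds of $\theta$ by $K$. It is convex, and its tangents are
$$L_{K,k}(\theta)=\frac{k^2}{K}\,\theta-\frac{(k-1)^2}{K-1},\qquad1\le k\le K.$$
The line $L_{K,k}$ touches $\phi_K$ at $\theta=\frac{K(k-1)}{k(K-1)}$, where both equal $\frac{k-1}{K-1}$. In particular, $L_{K,1}(\theta)=\theta/K$ and $L_{K,\sqrt K}(\theta)=\theta-R(K)$.

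**Theorem 3.1** *Let $S\ge2$, and let $\Gamma$ be a P1-controlled game with at most $S$ states.*

*(i) If $S\ge4$ and $2\le k\le\max\{\sqrt S,S/4\}$, then $L_{S,k}(r^+)$ is attainable. In particular, $\rho(\Gamma)\le R(S)$.*

*(ii) The envelope $r^+/S$ is attainable.*

*(iii) The envelope $1-\sqrt{S(1-r^+)}$ is attainable.*

The attaining strategy may differ from one envelope to another. We first describe the general construction, and then the choice that gives the sharp constants.

### 3.1 Convex Majorants of the EBE

Let $w_y(s,a)=\sum_by(s,b)r(s,a,b)$. This is linear in $y$, and
$$w_y(s,a)=y(s)\,r_g(s,a)\qquad\text{for }g\in G^+(y).\tag{3.1}$$
When all states have been visited, $r^+(y)$ is thus the maximum over $\nu\in\mathcal M$ of $\sum_{s,a}\nu(s,a)\,w_y(s,a)/y(s)$. The ratio is the only source of non-convexity. We replace it by convex functions $\Psi_s:\mathbb R^2\to\mathbb R$, and define
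$$U(y)=\max_{\nu\in\mathcal M}\sum_{s,a}\nu(s,a)\,\Psi_s\big(y(s),w_y(s,a)\big).\tag{3.2}$$
The function $U$ is convex and continuous.

**Lemma 3.2** *(i) For every $g$ there is a $\mu\in\mathcal M$ such that*
$$U(y_{\mu,g})=\sum_{s,a}\mu(s,a)\,\Psi_s\big(\mu(s),\mu(s)r_g(s,a)\big).$$

*(ii) Let $c\ge0$. Suppose that $\Psi_s(p,pu)\ge cu$ for all $s$ and all $p,u\in[0,1]$, and that*
$$\sum_s\mu(s)\max\big\{\Psi_s(\mu(s),0),\ \Psi_s(\mu(s),\mu(s))-1\big\}\le d\qquad\text{for all }\mu\in\mathcal M.\tag{3.3}$$
*Then $c\,r^+-d$ is attainable.*

**Proof:** Map each $\mu\in\mathcal M$ to the set of maximizers in (3.2) at $y=y_{\mu,g}$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which proves (i).

For this fixed point,
$$U(y_{\mu,g})-r(\mu,g)=\sum_{s,a}\mu(s,a)\Big[\Psi_s\big(\mu(s),\mu(s)r_g(s,a)\big)-r_g(s,a)\Big].$$
Each bracket is a convex function of $r_g(s,a)\in[0,1]$, so it is at most the larger of its values at $0$ and $1$. By (3.3) the sum is at most $d$. Hence $U-d$ satisfies (2.1) and is attainable. Finally, for $g\in G^+(y)$, equation (3.1) gives $U(y)\ge c\,r^{BR}(g)\ge c\,r^+(y)$. ∎

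The response in (i) is optimal for inflated reward estimates, as in optimistic reinforcement learning (e.g., Jaksch et al., 2010). Here the inflation serves to restore convexity, and it does not vanish with time.

### 3.2 The Optimal Majorant

Fix real numbers $K\ge4$ and $2\le k\le\max\{\sqrt K,K/4\}$, and note that $2k\le K$. Put $c=k^2/K$ and $d=(k-1)^2/(K-1)$, and define
$$\Psi(p,w)=\max_{0\le\theta\le1}\big\{c\theta+\lambda(\theta)(w-\theta p)\big\},\qquad\lambda(\theta)=\frac{K}{K-(K-1)\theta}.\tag{3.4}$$
As a maximum of affine functions, $\Psi$ is convex. The choice $\theta=u$ shows that $\Psi(p,pu)\ge cu$ for every real $p$ and every $u\in[0,1]$.

It remains to verify (3.3). For $z\in[0,K]$ and $p=z/K$, let
$$e_0(z)=(K-1)\big(\Psi(p,0)-d\big),\qquad e_1(z)=(K-1)\big(\Psi(p,p)-1-d\big),$$
and let $e=\max\{e_0,e_1\}$.

**Lemma 3.3** *Let $z^*=(K+1)/2$.*

*(i) The inequality*
$$z\,e_i(z)\le(k-1)(1-z)\tag{3.5}$$
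*holds on $[0,K]$ for $i=0$, and on $[0,z^*]$ for $i=1$.*

*(ii) If $K$ is an integer and $z_1,\dots,z_K\ge0$ sum to $K$, then $\sum_sz_s\,e(z_s)\le0$.*

**Proof:** Write $x=\sqrt z$, $\xi=\sqrt K$ and $D=K-(K-1)\theta$. By the inequality of arithmetic and geometric means,
$$(K-1)\big(c\theta-\lambda(\theta)\theta p\big)=k^2+z-\Big(\frac{k^2D}{K}+\frac{Kz}{D}\Big)\le(k-x)^2,$$
$$(K-1)\big(c\theta+\lambda(\theta)(1-\theta)p\big)=k^2+z-\Big(\frac{k^2D}{K}+\frac zD\Big)\le k^2+z-\frac{2kx}{\xi}.$$
Consequently,
$$e_0(z)\le(k-x)^2-(k-1)^2,\qquad e_1(z)\le-(K-z)\gamma(z),\tag{3.6}$$
where
$$\gamma(z)=1-\frac{2k}{\xi(\xi+x)}\ge0.$$
If $k\le K/4$ then $\gamma\ge1/2$. If $k\le\xi$ then $\gamma(z)\ge1-2/(\xi+x)$.

*Part (i) for $e_0$.* If $x\le k$, we use the identity
$$(k-1)(1-x^2)-x^2\big[(k-x)^2-(k-1)^2\big]=(1-x)^2\big[(k-1)(2x+1)-x^2\big].$$
Its right side is nonnegative, since $x^2\le kx\le2(k-1)x$. If $x>k$ then $p>c$, and $\lambda\ge1$ implies $\Psi(p,0)=0$. Thus $ze_0(z)=-z(k-1)^2\le-z(k-1)$, and (3.5) holds again.

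*Part (i) for $e_1$.* Since $e_1\le0$, we may assume $1\le z\le z^*$. By (3.6) it suffices to show that
$$(K-z)\gamma(z)\ge(k-1)(1-1/z).\tag{3.7}$$
If $k\le K/4$, the left side is at least $(K-1)/4\ge k-1$.

Otherwise $k\le\xi$. As (3.7) becomes stronger when $k$ increases, we may take $k=\xi$. The left side is then $(\xi-1)^2-(x-1)^2$, which decreases for $z\ge1$, while the right side increases. So only $z=z^*$ needs to be checked. There $K-z^*=z^*-1$, and (3.7) reads $z^*\gamma(z^*)\ge\xi-1$. Since $\xi\ge2$ and $\sqrt{z^*}\ge3/2$, we have $\gamma(z^*)\ge3/7$. The claim follows from $3(\xi^2+1)\ge14(\xi-1)$, which holds for every real $\xi$.

*Part (ii).* If $z_se(z_s)\le(k-1)(1-z_s)$ for all $s$, summation gives the result. Otherwise, by (i), some coordinate, say $z_1$, satisfies $z_1>z^*$ and $e(z_1)=e_1(z_1)$.

The function $e_0$ is convex, and by (i) it is nonpositive on $[1,K]$. Its value at $0$ is $\beta=2k-1-k^2/K>0$. Together with $e_1\le0$, this gives
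$$z\,e(z)\le\beta z\max\{1-z,0\}\le\beta\chi(z),$$
where $\chi(z)=z(1-z)$ for $z\le1/2$ and $\chi(z)=1/4$ for $z\ge1/2$. The function $\chi$ is concave, and the mean of $z_2,\dots,z_K$ is $(K-z_1)/(K-1)<1/2$. By Jensen's inequality and (3.6),
$$\sum_sz_se(z_s)\le(K-z_1)\Big[\beta\,\frac{z_1-1}{K-1}-z_1\gamma(z_1)\Big].$$
It therefore suffices to prove that
$$\frac{\beta}{K-1}\Big(1-\frac1{z_1}\Big)\le\gamma(z_1).\tag{3.8}$$
If $k\le K/4$, the left side is at most $1/2$ and the right side is at least $1/2$.

If $k\le\xi$, then $\beta\le2\xi-2$, because $\beta$ increases with $k$ for $k\le K$. With $x=\sqrt{z_1}\in[1,\xi]$, inequality (3.8) then follows from
$$\frac{2}{\xi+1}\Big(1-\frac1{x^2}\Big)+\frac2{\xi+x}\le1.$$
The left side decreases in $\xi$, so we may take $\xi=\max\{2,x\}$. For $x\ge2$ the inequality becomes $(x-1)(x-2)\ge0$. For $1\le x\le2$ it becomes $(2-x)(2+2x-x^2)\ge0$. Both are true. ∎

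### 3.3 Attainability of the Envelopes

**Proof of Theorem 3.1:** (i) Take $K=S$, and let every $\Psi_s$ be the function (3.4). Given $\mu\in\mathcal M$, put $z_s=S\mu(s)$, adding zero coordinates if there are fewer than $S$ states. Lemma 3.3(ii) is then exactly (3.3), and Lemma 3.2(ii) applies.

(ii) Let $\Pi$ be the set of state marginals of $\mathcal M$, and let $\bar\pi$ be its centroid within its affine hull. We use the Minkowski–Radon theorem (see Grünbaum, 1963): a convex body of dimension $n\ge1$ with centroid $\bar\pi$ contains $\bar\pi-(\pi-\bar\pi)/n$ whenever it contains $\pi$. Since $\dim\Pi\le S-1$, it follows that for every $\pi\in\Pi$ there is a $\pi'\in\Pi$ with
$$\bar\pi=\tfrac1S\,\pi+\big(1-\tfrac1S\big)\pi'.\tag{3.9}$$
This is also true when $\Pi$ is a single point. By (3.9), states with $\bar\pi(s)=0$ have no mass under any $\nu\in\mathcal M$, and play no role in (3.2). For the other states put
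$$\Psi_s(p,w)=\frac{w+\max\{\bar\pi(s)-p,0\}}{\bar\pi(s)}.$$
These functions are convex and satisfy $\Psi_s(p,pu)\ge u$ for $p,u\in[0,1]$. Hence $U\ge r^+$.

Given $g$, let $\nu\in\mathcal M$ be a best response to it. By (3.9) there is a $\nu'\in\mathcal M$ such that $\mu=\nu/S+(1-1/S)\nu'$ has marginal $\bar\pi$. Then $U(y_{\mu,g})=r^{BR}(g)$. As rewards are nonnegative, $r(\mu,g)\ge r^{BR}(g)/S$. So $U/S$ satisfies (2.1).

(iii) Take $\Psi_s(p,w)=w-p$. The function $-U$ is concave, and (3.1) together with $y(s)\le1$ gives $0\le-U\le1-r^+$. Hence $h=1-\sqrt{-SU}$ is convex and continuous, and it dominates the stated envelope.

Given $g$, take $\mu$ from Lemma 3.2(i). Let $\ell_s=\sum_a\mu(s,a)(1-r_g(s,a))$, so that $0\le\ell_s\le\mu(s)$. Then
$$-U(y_{\mu,g})=\sum_s\mu(s)\ell_s\ge\sum_s\ell_s^2\ge\frac{(1-r(\mu,g))^2}{S},$$
which is (2.1) for $h$. ∎

At the cost of a factor of two, the number of states can be replaced by a measure of P1's influence. Let $m_s=\max_{\mu\in\mathcal M}\mu(s)$ and $\kappa=\sum_sm_s$. This is a state version of the coverability coefficient of Xie et al. (2023). It can remain bounded as the number of states grows.

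**Corollary 3.4** *Every P1-controlled game satisfies $\rho(\Gamma)\le R(\max\{4,2\kappa\})$.*

**Proof:** Take $K=\max\{4,2\kappa\}$ and $k=\sqrt K$. Ignore the states with $m_s=0$, and let $\Psi_s(p,w)=\Psi\big(p/(2m_s),\,w/(2m_s)\big)$. For $\mu\in\mathcal M$, the numbers $z_s=K\mu(s)/(2m_s)$ are at most $K/2<z^*$. By Lemma 3.3(i),
$$\sum_s\mu(s)e(z_s)=\sum_s\frac{2m_s}{K}\,z_se(z_s)\le(k-1)\Big(\frac{2\kappa}{K}-1\Big)\le0.$$
This is (3.3), with $c=1$ and $d=R(K)$. ∎

## 4 The Bounds Are Tight

### 4.1 The Worst-Case Games

**Theorem 4.1** *Let $S\ge2$ and let $\varphi:[0,1]\to\mathbb R$ be nondecreasing. If $\varphi(r^+)$ is attainable in every irreducible P1-controlled game with $S$ states, then $\varphi\le\phi_S$ on $(0,1)$.*

We use an $S$-state version of the example of Mannor and Shimkin (2003, Section 5). For $1/S<q<1$, the game $\Gamma(S,q)$ has $\mathcal A=\mathcal S=\{1,\dots,S\}$, $\mathcal B=\{0,1\}$ and $r(s,a,b)=b$. The next state is the one named by P1 with probability $q$. Otherwise it is drawn uniformly from the remaining states.

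As in that example, P2 repeatedly follows a long stationary period by an abrupt change. We fix some notation for all such constructions. Put $t_0=1$. Round $n$ consists of the stages in $(t_{n-1},t_n]$, and P2 changes his behavior after a stage $T_n\ge nt_{n-1}$. The earlier rounds thus occupy only $o(T_n)$ stages. All $o(\cdot)$ terms hold almost surely, with the game fixed. By the strong law for bounded martingale differences, under any strategies and for each state $s$,
$$\sum_{T_n<\tau\le t_n}\big[1\{s_\tau=s\}-P(s|s_\tau,a_\tau,b_\tau)\big]=o(t_n).\tag{4.1}$$
Here we have replaced $1\{s_{\tau+1}=s\}$ by $1\{s_\tau=s\}$, which changes the sum by at most 1.

**Lemma 4.2** *Let $0<\theta<1$. In $\Gamma(S,q)$, P2 has a strategy such that, against every strategy of P1, almost surely*
$$r^+(y_{t_n})\ge q\theta\quad\text{for all }n\ge1,\qquad\limsup_n\hat r_{t_n}\le q\,\phi_{Sq}(\theta).$$

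**Proof:** In round $n$, P2 plays 0 until $T_n=nt_{n-1}$. He then selects a state $s$ that has been visited at most $T_n/S$ times, and plays 1 at $s$ and 0 elsewhere. The round ends at the first stage $t_n>T_n$ at which the empirical frequency of action 1 at $s$ is at least $\theta$. This stage is finite almost surely, because every state is visited infinitely often. The stationary strategy that always names $s$ shows that $r^+(y_{t_n})\ge q\theta$.

Let $W_n$ be the number of visits to $s$ in $(T_n,t_n]$. The stopping rule and (4.1) give, respectively,
$$W_n\le\frac{\theta}{1-\theta}\cdot\frac{T_n}{S}+1,\qquad W_n\le q(t_n-T_n)+o(t_n).$$
Eliminating $T_n$, we obtain
$$W_n\Big(\frac1q+\frac{S(1-\theta)}{\theta}\Big)\le t_n+o(t_n).$$
This says that $W_n/t_n\le q\phi_{Sq}(\theta)+o(1)$. The total reward up to $t_n$ is at most $t_{n-1}+W_n$, and the claim follows. ∎

**Proof of Theorem 4.1:** Fix $\theta\in(0,1)$ and take $q>\max\{\theta,1/S\}$. Lemma 4.2, applied with $\theta/q$, gives $\varphi(\theta)\le q\phi_{Sq}(\theta/q)$. Now let $q\to1$. ∎

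The lines in Theorem 3.1(i) and (ii) are tangent to $\phi_S$. The two theorems therefore give the following exact results.

**Corollary 4.3** *Consider the class of irreducible P1-controlled games with $S\ge2$ states.*

*(i) For $S\ge4$, $\ \sup_\Gamma\rho(\Gamma)=\dfrac{\sqrt S-1}{\sqrt S+1}$. For $S=2,3$, the supremum lies in $[R(S),1/3]$.*

*(ii) The largest $c$ for which $c\,r^+$ is attainable in every game of the class is $1/S$.*

*(iii) Let $S\ge4$ and $\theta=\frac{S(k-1)}{k(S-1)}$, where $2\le k\le\max\{\sqrt S,S/4\}$. The largest $u$ for which $u\cdot1\{r^+\ge\theta\}$ is attainable in every game of the class is $\phi_S(\theta)$.*

For $S\ge16$, the levels in (iii) fill the interval from $\frac{S}{2(S-1)}$ to $1-\frac3{S-1}$.

**Remark 1:** Near $\theta=1$, the square root in Theorem 3.1(iii) is of the right order. In $\Gamma(2,1-\epsilon)$, let P2 play 1 until $T_n=nt_{n-1}$. He then plays 0 at the more visited state and 1 at the other, until he has played $\lceil\epsilon T_n\rceil$ zeros. By (4.1), $t_n\le(2+o(1))T_n$, so $1-\hat r_{t_n}\ge\epsilon/2-o(1)$. The empirical frequencies of action 0 at the two states are at most $2\epsilon+o(1)$ and $o(1)$. Hence $1-r^+(y_{t_n})\le2\epsilon^2+o(1)$.

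### 4.2 The Original Counterexample

In the two-state games of this family, the lower bound is exact for every $q$.

**Proposition 4.4** *For $1/2<q<1$, $\ \rho(\Gamma(2,q))=q\,R(2q)$.*

**Proof:** The lower bound is Lemma 4.2 with the best choice of $\theta$. For the upper bound, let $\epsilon=1-q$, and let $H$ be the set of frequency vectors satisfying
$$q\,y(1,0)+\epsilon\,y(1,1)=q\,y(2,0)+\epsilon\,y(2,1).\tag{4.2}$$
For $g\in G^+(y)$ write $g_s=g(1|s)$ and $\alpha_s=q-(q-\epsilon)g_s\in[\epsilon,q]$. Then (4.2) says that $y(1)=\alpha_2/(\alpha_1+\alpha_2)$. This number lies in $[\epsilon,q]$, and P1 can produce any such state frequency by a stationary strategy. By Theorem 2.1 he can make $y_t$ approach $H$.

In this game $\hat r_t$ is a linear function of $y_t$, and $r^+$ is continuous near $H$. It is thus enough to bound their difference on $H$. By symmetry assume that $g_1\ge g_2$. The difference is
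$$qg_1+\epsilon g_2-y(1)g_1-y(2)g_2=\Big(\frac{\alpha_1}{\alpha_1+\alpha_2}-\epsilon\Big)\frac{\alpha_2-\alpha_1}{q-\epsilon}.$$
Multiplying both $\alpha_s$ by $q/\alpha_2\ge1$ keeps them in $[\epsilon,q]$ and does not decrease this expression. So we may take $\alpha_2=q$, that is, $g_2=0$. The difference is then $q(g_1-\phi_{2q}(g_1))\le qR(2q)$. ∎

The game of Mannor and Shimkin is $\Gamma(2,0.99)$ with rewards rescaled to $\pm1$. In their units, its minimax regret is $1.98\,R(1.98)\approx0.3349$.

**Remark 2:** As $q\to1$, condition (4.2) asks P1 to collect equally many zero rewards at the two states. This is the balance kept by the "stay on a winner, switch on a loser" rule of Robbins (1952).

## 5 Safety and Shared Control

The guarantees of Section 3 hold uniformly over transition laws. We now show that they are lost, already with two states, if P1 must secure the value or if P2 can also affect the transitions.

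### 5.1 Strategies That Secure the Value

Let $\mathrm v$ be the value of the zero-sum game. Call a strategy of P1 *safe* if $\liminf_t\hat r_t\ge\mathrm v$ almost surely against every strategy of P2. A strategy that attains the CBE, or any other envelope bounded below by $\mathrm v$, is safe.

**Proposition 5.1** *For every $0<\delta<1/4$ there is an irreducible two-state P1-controlled game in which P2 can force, against every safe strategy,*
$$\limsup_t\big(r^+(y_t)-\hat r_t\big)\ge1-4\delta\quad\text{almost surely}.$$

By Theorem 3.1, some strategy in the same game has regret at most $1/3$.

**Proof:** Modify $\Gamma(2,1-\delta^2)$ so that state 2 always pays $\delta$. The value is $\mathrm v=\delta(1-\delta^2)$, as P1 may always name state 2 and P2 may always play 0.

In round $n$, P2 plays 0 until the first $T_n\ge nt_{n-1}$ with $\hat r_{T_n}\ge\mathrm v-1/n$. By safety, this stage is finite almost surely. Since $\hat r_{T_n}\le\delta y_{T_n}(2)+1/n$, we have $y_{T_n}(1)\le\delta^2+o(1)$.

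P2 then plays 1 until the first $t_n>T_n$ at which the empirical frequency of this action at state 1 is at least $1-\delta$. This takes at most $T_ny_{T_n}(1)/\delta+1\le(\delta+o(1))T_n$ visits to state 1. Hence $\hat r_{t_n}\le2\delta+o(1)$, whereas $r^+(y_{t_n})\ge(1-\delta^2)(1-\delta)\ge1-2\delta$. ∎

### 5.2 Games with Two Controllers

**Proposition 5.2** *Let $\delta=1/N$ for an integer $N>10$. There is an irreducible two-state game in which P2 can force, against every strategy of P1, that almost surely*
$$\limsup_n\hat r_{t_n}\le\delta\qquad\text{and}\qquad\liminf_nr^+(y_{t_n})\ge1-9\delta$$
*along a sequence $t_n\to\infty$. In particular, $\rho(\Gamma)\ge1-10\delta$.*

**Proof:** At both states let $\mathcal A=\{\text{stay},\text{move}\}$ and $\mathcal B=\{\text{open},\text{pay},\text{trap}\}$. The reward is 1 if P2 plays "pay", and 0 otherwise. The state changes with probability $1/2$ under (move, open), with probability $\delta^4$ if P2 plays "trap", and with probability $\delta^3$ in all other cases.

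In round $n$, P2 plays "open" until $T_n=nt_{n-1}$. Let $s'$ be a most visited state in $(t_{n-1},T_n]$, and let $s$ be the other state. P2 then plays "trap" at $s'$ and "pay" at $s$ until $t_n=T_n/\delta^2$.

During $(T_n,t_n]$, P1 has no influence on the state. If $W_n$ counts the visits to $s$ in this period, then (4.1) gives
$$\delta^3W_n=\delta^4(t_n-T_n-W_n)+o(t_n).$$
Thus $W_n=\delta(1-\delta)t_n+o(t_n)$, which proves the bound on $\hat r_{t_n}$.

Now consider P2's empirical strategy at $t_n$. The frequency of "pay" at $s$ is at least $W_n/(W_n+T_n)=1-\delta+o(1)$. For $n\ge2$, the frequency of "open" at $s'$ is at least $T_n/(4t_n)=\delta^2/4$. Let P1 respond by moving at $s'$ and staying at $s$. The resulting chain leaves $s'$ with probability at least $\delta^2/8$, and leaves $s$ with probability at most $\delta^3$. Its stationary probability of $s$ is therefore at least $1-8\delta$. Hence $r^+(y_{t_n})\ge(1-8\delta)(1-\delta)-o(1)$. ∎

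The example extends to any $S\ge2$. Split one state into $S-1$ copies, with a copy drawn uniformly at each visit, and let P2 treat the copies alike. By the strong law, his empirical frequencies at the copies agree up to $o(1)$, so both estimates are unchanged. With shared control, the worst-case minimax regret is thus $1$, and no fixed positive fraction of the EBE is attainable in all games.

## 6 Conclusion and Open Questions

We have measured how far the empirical Bayes envelope is from being attainable. Control by P2 costs nothing, while shared control may cost the entire range of rewards. Control by P1 costs a factor of $S$ in the odds over a range of levels. For $S\ge4$ this gives a worst-case minimax regret of $(\sqrt S-1)/(\sqrt S+1)$. The bound is achieved by convexifying the envelope from above, and no strategy that secures the value can achieve it in general.

Several questions remain. For $S=2,3$ we have not determined the worst-case constant, although Proposition 4.4 is consistent with the same formula. We do not know the best universal guarantee at levels outside the range of Corollary 4.3(iii), or whether one strategy can be optimal at all levels within it. Finally, Proposition 5.1 concerns strategies that give up none of the value. It would be of interest to find the least regret that is compatible with a prescribed loss relative to the value.
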